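# On Sample Sizes for PAC Learning of Half-Spaces from Scalar Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The stochastic approximation algorithms of Rao, Uppuluri and Oblow use each example only through one real number, the absolute error of the current network. We determine how the sample size of the best algorithm with this feedback depends on the margin $\rho$, for half-spaces in $[0,1]^d$ under arbitrary distributions. Fix $d\ge2$, a precision $\epsilon\le1/8$ and success probability $3/4$, and let errors be observed exactly. The sample size is then $\Theta(\log^3(1/\rho))$ with one logistic unit, and $\Theta(\log(1/\rho))$ with any larger fixed number of units. Both upper bounds are polynomial in $d$ and $1/\epsilon$. The lower bounds allow any update rule and any final hypothesis. In particular, without a margin, no logistic network of fixed size admits a finite sample bound under this feedback, even for half-planes.

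***Keywords*—** PAC learning, stochastic approximation, neural networks, lower bounds, linear measurements, martingales.

## I. INTRODUCTION

In Valiant's model of *Probably Approximately Correct* (PAC) learning [15], half-spaces can be learned from $O((d/\epsilon)\log(1/\epsilon))$ examples, however close the examples lie to the boundary [3]. This result assumes that the learner sees the examples. Rao, Uppuluri and Oblow [14] studied a learner that sees much less. Their basic algorithm adjusts the weights of a network $h(w,\cdot)$ by

$$w_{n+1}=w_n-\gamma_n\,|h(w_n,x_n)-1_c(x_n)|\,\mathbf 1,$$

where $c$ is the concept and $\mathbf 1$ is the all-ones vector. Their batching algorithm sums several errors before each update. Neither algorithm reads the input $x_n$ or a gradient at it.

The sample bounds of [14] assume that the risk decreases at a fixed rate along the known direction $-\mathbf 1$. We ask what can be guaranteed when this assumption is removed and the scalar errors may be used in any way. For half-spaces with margin $\rho$ and logistic units, we prove the following bounds, where $\Lambda=\ln(1/\rho)$.

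| Number of units | Examples necessary | Examples sufficient |
|---|---|---|
| $M=1$ | $\Omega(\Lambda^3/\epsilon)$ | $(d/\epsilon)^{O(1)}\Lambda^3$ |
| fixed $M\ge2$ | $\Omega_M(\Lambda/\epsilon)$ | $(d/\epsilon)^{O(1)}\Lambda$ |

Thus a second unit removes two powers of $\Lambda$, and no fixed number of further units removes the last one. The error of one unit carries at most the label and one chosen linear function of the input, and it can be made to carry both. The first row therefore also describes learning from one adaptive linear measurement per labeled example.

Learning from partly observed examples was formalized by Ben-David and Dichterman [1]. Goldberg [10] studied half-spaces when one coordinate of each example is visible, and obtained sample sizes that depend on the input distribution. The closest distribution-free results known to us are polynomial in $1/\rho$. Feldman [7] learns half-spaces from values of a nonlinear loss at such a cost. The one-point gradient estimates of Flaxman, Kalai and McMahan [8], applied to the hinge loss, do the same with one linear measurement per example. We reduce this dependence to $\log^3(1/\rho)$ and show that the exponent is exact. The statistical query algorithms of Blum et al. [2] and Dunagan and Vempala [6] also avoid a polynomial dependence on $1/\rho$, but they evaluate nonlinear functions of the entire example.

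The proofs address three issues.

- (a) *Hidden scale.* A small projection can mean that an example is near the trial hyperplane, or merely that it is near the origin. We spread the examples over order $\Lambda$ scales. Each binary digit of the slope then costs order $\Lambda^2$ examples, and order $\Lambda$ digits are needed.
- (b) *Exact real outputs.* A real-valued error could encode arbitrarily many digits. We show that a logistic network of fixed size reveals only boundedly many digits of a random line on average, because such a line usually crosses its level curves transversally.
- (c) *Normalizing unseen examples.* The sign and logarithm of a Gaussian projection determine the first two moments of the *normalized* example. An identity for the arctangent shows that these moments suffice to run a rescaling algorithm.

Section II gives the model and a martingale lemma. Sections III-A to III-C prove the lower bounds, and Section III-D presents the algorithm.

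## II. PRELIMINARIES

### A. PAC Learning

Let $X=[0,1]^d$ carry an unknown distribution $P_X$. A concept $c$ is a half-space. It has *margin* $\rho$ if almost every input is at Euclidean distance at least $\rho$ from its bounding hyperplane. The *risk* of a hypothesis $g:X\to\mathbb R$ is

$$\mu(g)=E\,|g(x)-1_c(x)|.$$

Clipping does not increase risk, so we take final hypotheses to have values in $[0,1]$. Throughout,

$$d\ge2,\qquad 0<\epsilon\le1/8,\qquad 0<\rho\le1/120 .$$

The letter $C$ denotes positive absolute constants, and $C_M$ denotes constants that depend only on the number of units and the activation. Their values may change between occurrences.

### B. Networks

As in [14], a network with $M$ units computes

$$h(w,x)=\sum_{j=1}^M a_j\,\sigma(b_j^Tx-t_j),$$

where $w$ collects the unrestricted real weights. A *sigmoid* is a continuous $\sigma:\mathbb R\to[0,1]$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$.

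We call an object *definable* if it is definable in a fixed o-minimal expansion of the real field. By Wilkie's theorem [16], one such structure contains the logistic function, $\tanh$, and all piecewise polynomials with finitely many pieces. We use the following consequences of cell decomposition [5, Chs. 3, 4, 7].

- (T1) A definable function on $\mathbb R^2$ is twice continuously differentiable outside a closed definable set with empty interior. Derivatives, interiors and boundaries of the members of a definable family again form definable families. Boundaries of definable sets have empty interior.
- (T2) In a definable family, each planar set with empty interior is a union of a uniformly bounded number of points, vertical intervals and graphs of continuous monotone functions. The domain of each function of one variable splits into a uniformly bounded number of points and intervals on which the function is continuous and monotone.

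### C. Algorithms Driven by Scalar Errors

A *scalar-error algorithm* chooses $w_i$ at step $i$, as a measurable function of a random seed and of $s_1,\dots,s_{i-1}$. It receives the exact value

$$s_i=|h(w_i,x_i)-1_c(x_i)|,$$

where $x_i$ is a fresh, unseen draw from $P_X$. After $n$ steps it outputs any measurable hypothesis $g$. It may know $d$, $\epsilon$ and $\rho$. This definition covers both algorithms of [14], for all step sizes and batch sizes.

Let $n_M(d,\epsilon,\rho)$ be the least $n$ for which some such algorithm with $M$ units satisfies $P[\mu(g)\le\epsilon]\ge3/4$ for every half-space and distribution with margin $\rho$.

We need a chain inequality for the Hellinger distance. Inequalities of this kind are known (see Jayram [12]), and we prove the version that we use.

**Lemma 1** *Let $P$ and $Q$ be laws of $(Y_0,\dots,Y_n)$ that agree on $Y_0$. Let $f_i^P$ and $f_i^Q$ be the conditional densities of $Y_i$ given the past, with respect to a common measure. Put*

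$$\eta_i=\int\Big(\sqrt{f_i^P}-\sqrt{f_i^Q}\Big)^2,\qquad \eta=E_Q\sum_{i=1}^n\eta_i .$$

*Then the total variation distance between $P$ and $Q$ is at most $2\sqrt\eta+5\eta$.*

**Proof:** Under $Q$, let $U_i=\sqrt{f_i^P(Y_i)/f_i^Q(Y_i)}-1$. Given the past, $U_i$ has mean $-\eta_i/2$ and second moment at most $\eta_i$. Orthogonality of martingale differences gives

$$E_Q\Big|\sum U_i\Big|\le\sqrt\eta+\eta/2,\qquad E_Q\sum U_i^2\le\eta .$$

We also have

$$1-\prod(1+U_i)^2\le2\Big|\sum U_i\Big|+4\sum U_i^2 .$$

This is trivial if $\sum U_i^2>1/4$. Otherwise it follows from $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$. The total variation distance is the $Q$-expectation of the positive part of the left side. $\square$

## III. SAMPLE SIZES FOR PAC LEARNING

We use two conditions on the activation. The logistic function satisfies both.

**Condition A** *The activation $\sigma$ is definable.*

**Condition B** *The activation $\sigma$ is a sigmoid and is strictly monotone on some interval.*

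We first relate our setting to Conditions 1–3 of [14]. Half-spaces satisfy the approximation condition (Condition 1) with one unit. For a logistic unit with output weight fixed at $1$, the Lipschitz gradient condition (Condition 2) holds under every distribution, with constant at most $d+1$.

Condition 3 requires $\nabla\mu(w)^T\mathbf 1$ to be at least a positive constant wherever $\mu(w)>0$. Taken literally, it combines with Condition 2 to force $\mu\equiv0$. Indeed, if $\mu(w)>0$, then $t\mapsto\mu(w-t\mathbf 1)$ reaches zero with negative derivative and then becomes negative. A margin is a natural substitute. For one logistic unit it supplies a fixed, but unknown, direction in which the error of almost every example decreases.

### A. Hard Distributions

Both lower bounds are planar. We identify $[-4,4]^2$ with $[0,1]^2$ by a similarity, and set any other coordinates to zero. Put $\alpha=12\rho$. For $\theta,\beta\in[0,1]$, the concept is $\{x_2>\theta x_1+\beta\}$, and an input is

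$$x=(r,\ \theta r+\beta+y\alpha).\tag{3.1.1}$$

Here $y$ is a uniform sign, and $r\in[-1,1]$ is independent of $y$ with a law that does not depend on $(\theta,\beta)$. The margin in $[0,1]^2$ is at least $\alpha/(8\sqrt2)\ge\rho$.

A fixed hypothesis has risk

$$\mu(g)=\tfrac12-\tfrac12E_r\big[g(r,\theta r+\beta+\alpha)-g(r,\theta r+\beta-\alpha)\big].$$

Suppose that the line is random and that, for each possible $r$, the height $\theta r+\beta$ is uniform on an interval of length at least $\ell$. Shifting such a height by $2\alpha$ changes its law by at most $2\alpha/\ell$ in total variation. Hence

$$E\,\mu(g)\ge\tfrac12-\alpha/\ell .\tag{3.1.2}$$

**Lemma 2** *Let $m>0$. Suppose that, for some laws of $r$ and $(\theta,\beta)$, every scalar-error algorithm with $M$ units and at most $m$ examples from (3.1.1) has expected risk at least $2/5$. Then $n_M>m/(160\epsilon)$.*

**Proof:** Draw from (3.1.1) with probability $8\epsilon$, and otherwise use the positive point $(0,3)$. This mixture has margin $\rho$. Suppose that an algorithm achieves the PAC guarantee with $n\le m/(160\epsilon)$ examples.

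Simulate it on the mixture, computing the errors at $(0,3)$ directly. Abort, with an arbitrary output, if more than $m$ examples from (3.1.1) are needed. By Markov's inequality this has probability at most $1/20$. With probability at least $7/10$, the output therefore has risk at most $1/8$ under (3.1.1). Its expected risk is at most $\frac7{10}\cdot\frac18+\frac3{10}<\frac25$, a contradiction. $\square$

With $\theta=0$, uniform $\beta$ and no examples, (3.1.2) gives expected risk at least $2/5$. Lemma 2 with $m=1/2$ then gives $n_M>1/(320\epsilon)$. In the next two theorems we may therefore assume that $\rho$ is smaller than any required constant.

### B. One Unit

**Theorem 1** *For every measurable activation,*

$$n_1(d,\epsilon,\rho)\ge\frac{\ln^3(1/\rho)}{C\epsilon}.$$

**Proof:** Let $J=\lfloor\frac13\log_2(1/\alpha)\rfloor$, and assume $J\ge10^4$. Take $\beta=0$ and $\theta$ uniform on $[0,1]$. Let $r=\pm2^{-\xi}$, where the sign is uniform and independent of $\xi$, and $\xi$ has density $\psi^2$ with

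$$\psi(t)=\sqrt{2/J}\,\sin(\pi t/J)\,1_{[0,J]}(t).$$

This is the classical density of least Fisher information on an interval. Since $\|\psi'\|_2=\pi/J$,

$$\|\psi(\cdot-a)-\psi(\cdot-a')\|_2^2\le\pi^2(a-a')^2/J^2.\tag{3.2.1}$$

*Reduction to a search problem.* The error of one unit is a function of $y$ and $b^Tx$. If $b_2=0$, the algorithm can simulate this pair without knowing $\theta$. Otherwise, with $q=-b_1/b_2$,

$$b^Tx=b_2\big((\theta-q)r+y\alpha\big).$$

The label $y$ and the sign of $(\theta-q)r$ are independent fair coins, independent of $\xi$. It is thus enough to consider algorithms that choose a query $q\in\mathbb R$ and receive

$$Y=\log_2|\theta-q|-\xi .$$

By induction, $\theta$ has a conditional density given the past, so almost surely no query equals $\theta$.

Suppose that such an algorithm makes queries $q_1,\dots,q_n$ and has expected risk below $2/5$. Put $N=10^{-8}J^2\ge1$. We show that it must spend order $N$ queries at each of $J$ scales.

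*A comparison experiment at scale $j$.* Fix $1\le j\le J$. Let $I$ be the dyadic interval of length $\ell=2^{-j}$ containing $\theta$, and define

$$\Delta(q)=\ell+\operatorname{dist}(q,I),\qquad \omega_j(q)=\big(\ell/\Delta(q)\big)^2\le1 .$$

We call $\omega_j(q)$ the *weight* of $q$. Note that $\Delta(q)-\ell\le|\theta-q|\le\Delta(q)$. For fixed $q$, and $\theta$ uniform on $I$, we claim that

$$E\Big(\log_2\frac{\Delta(q)}{|\theta-q|}\Big)^2\le68\,\omega_j(q).\tag{3.2.2}$$

If $\Delta(q)\ge2\ell$, the logarithm lies in $[0,2\ell/\Delta(q)]$. Otherwise $\omega_j(q)\ge1/4$, and the logarithm exceeds $t$ with probability at most $4\cdot2^{-t}$. Its second moment is then at most $8/\ln^22<17$. This proves the claim.

Let $P$ be the true experiment. In a second experiment $Q$, draw $\theta$ and the seed in the same way, but answer $q$ by $\log_2\Delta(q)-\xi$. Stop either experiment as soon as the total weight of its queries reaches $N$, and replace later answers by a blank. The total weight of the stopped run is at most $2N$.

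Under $Q$, the answers and the stopping rule depend on $\theta$ only through $I$. Thus $\theta$ remains uniform on $I$ given $I$, the seed and all answers. Apply Lemma 1, with $Y_0$ consisting of $\theta$ and the seed. By (3.2.1) and (3.2.2),

$$\eta\le136\pi^2N/J^2\le1.4\cdot10^{-5}.$$

The stopped experiments are therefore within $1/100$ in total variation.

*The cost of scale $j$.* Let $\mathcal A$ be the event that weight $N$ is reached. Outside $\mathcal A$, the stopped run determines the output $g$. We have $|r|\ell\ge2^{-2J}$ and $\alpha\le2^{-3J}$. By (3.1.2), the conditional expected risk of $g$ under $Q$ is at least $0.49$. Hence

$$\tfrac25>E_P\big[\mu(g)1_{\mathcal A^c}\big]\ge0.49\,Q(\mathcal A^c)-0.01,$$

which gives $Q(\mathcal A)\ge0.16$.

Call a query *near* if $|q-\theta|<\ell/400$. Under $Q$, given $I$, the seed and the answers, each query is near with probability at most $1/200$. The near queries of the stopped run thus have expected weight at most $N/100$. Their weight reaches $N/2$ with probability at most $0.02$. Returning to $P$, with probability at least $0.16-0.02-0.01>1/8$ we have

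$$\sum_{i=1}^n\omega_j(q_i)\,1\{|q_i-\theta|\ge2^{-j}/400\}\ge N/2 .\tag{3.2.3}$$

*Summing over scales.* We have $\omega_j(q)\le\min\{1,\,4^{-j}/|q-\theta|^2\}$. For a given query, at most nine indices $j$ satisfy

$$|q-\theta|<2^{-j}\le400|q-\theta|.$$

The indices with $2^{-j}\le|q-\theta|$ have total weight at most $4/3$. Each query therefore contributes at most $11$ to the left sides of (3.2.3), summed over $j$.

Taking expectations gives $11n\ge JN/16$, that is, $n\ge J^3/C$. Lemma 2 completes the proof. $\square$

The proof applies unchanged if the algorithm is given both the label and the exact value of $b^Tx$.

### C. Networks of Fixed Size

Two units defeat the preceding construction, since the signs of two projections of one example compare slopes regardless of scale. We now hide the intercept as well as the slope.

**Theorem 2** *Under Condition A, for every $M$,*

$$n_M(d,\epsilon,\rho)\ge\frac{\ln(1/\rho)}{C_M\,\epsilon}.$$

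Let $r$ be uniform on $[0,1]$, and let $\lambda=(\theta,\beta)$ be uniform on $[0,1)^2$. Write $S_k(\lambda)$ for the dyadic square of side $2^{-k}$ containing $\lambda$. The next lemma shows that the output laws of nearby lines have a large common part.

**Lemma 3** *Assume Condition A. Let $f$ be a network on $\mathbb R^2$ with $M$ units, and let $p_\lambda$ be the law of $f(r,\theta r+\beta)$. There are measures $\kappa_S$, indexed by dyadic squares, such that $\kappa_S\le p_\lambda$ for all $\lambda\in S$, and*

$$E_\lambda\,\kappa_{S_k(\lambda)}(\mathbb R)\ge1-C_M2^{-k/4}\qquad(k\ge0).$$

**Proof:** Put $N=2^{k/4}$. If $N\le40$, take $\kappa_S=0$. Assume from now on that $N>40$, and let $\Omega=[0,1]\times[0,2]$.

*Most points are regular.* Let $Z$ be the open set on which $f$ is locally constant. Let $U$ be the open set on which $f$ is locally twice continuously differentiable with nonzero gradient. By (T1) and (T2), these sets cover the plane up to a null set.

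On $U$ put $\nu=\nabla f/\|\nabla f\|$, and let $U_N=\{x\in U:\|\nabla\nu(x)\|<N\}$. On each horizontal or vertical line, the components of $\nu$ are bounded by $1$ and have at most $C_M$ monotone pieces. Fubini's theorem gives

$$\int_{U\cap\Omega}\|\nabla\nu\|\le C_M .$$

Hence $\Omega\setminus(Z\cup U_N)$ has area at most $C_M/N$. By (T2), the points of $\Omega$ within $1/N$ of the boundary of $Z$ or of $U_N$ also have area at most $C_M/N$.

Call $r$ *good* for $\lambda$ if $r\in[1/N,1-1/N]$ and the point $x=(r,\theta r+\beta)$ satisfies one of the following:

- the disc of radius $1/N$ about $x$ lies in $Z$;
- this disc lies in $U_N$, and $|\nu_1(x)+\theta\nu_2(x)|\ge1/N$.

The pair $(x,\theta)$ has density at most $1$ on $\Omega\times[0,1]$. For a unit vector $\nu$, the set of $\theta\in[0,1]$ with $|\nu_1+\theta\nu_2|<1/N$ is empty unless $|\nu_2|\ge1/2$, so it has length at most $4/N$. Therefore $r$ is good with probability at least $1-C_M/N$.

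*Transport along level curves.* Fix $\lambda$ and $\lambda'=(\theta',\beta')\in S_k(\lambda)$. Their coordinates differ by at most $N^{-4}$. Let $(\theta_t,\beta_t)$, $0\le t\le1$, be the segment between them, and put $x(r,t)=(r,\theta_tr+\beta_t)$. Define $V(r,t)=0$ when $x(r,t)\in Z$. When $x(r,t)\in U$ and the denominator below is nonzero, define

$$V(r,t)=-\frac{\nu_2\,\big((\theta'-\theta)r+\beta'-\beta\big)}{\nu_1+\theta_t\nu_2},\qquad\nu=\nu(x(r,t)).$$

The field $V$ is continuously differentiable on its open domain. By the chain rule, $f(x(r(t),t))$ is constant along solutions of $\dot r=V(r,t)$.

Let $r_0$ be good for $\lambda$, and let $|r-r_0|\le1/(10N^2)$. Then $x(r,t)$ is within $1/(5N^2)$ of $x(r_0,0)$. In the first case of the definition, $V=0$ there. In the second, $\nu$ changes by at most $1/(5N)$, so the denominator stays at least $1/(2N)$ in absolute value. In both cases,

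$$|V|\le4N^{-3},\qquad|\partial_rV|\le C/N .$$

Since $4N^{-3}<1/(10N^2)$, the solution from $r_0$ stays in this range up to time $1$. The time-one map $\phi$ is therefore defined on a neighborhood of the good set, and sends that set into $[0,1]$. It is injective by uniqueness of solutions, and $\phi'\ge e^{-C/N}$ on the good set. A change of variables gives, for every Borel set $B$,

$$p_{\lambda'}(B)\ge e^{-C/N}\,\big|\{r\text{ good for }\lambda:\ f(r,\theta r+\beta)\in B\}\big| .$$

The right side does not depend on $\lambda'$. Define $\kappa_S(B)$ to be its average over $\lambda\in S$. The expected total mass is at least $1-C_M/N$. $\square$

**Proof of Theorem 2:** We give the algorithm extra information that keeps its posterior uniform on a dyadic square. Related dyadic decompositions are used by Li and El Gamal [13].

Consider first one network $f$. Replace each $\kappa_S$ by the least upper bound of the finitely many measures $\kappa_{S'}$ with $S'\supseteq S$. The conclusions of Lemma 3 persist, and $\kappa_{S_k(\lambda)}$ now increases with $k$. Thus, for almost every $\lambda$,

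$$p_\lambda=\sum_{k\ge0}\big(\kappa_{S_k(\lambda)}-\kappa_{S_{k-1}(\lambda)}\big),\qquad\kappa_{S_{-1}(\lambda)}=0 .$$

Generate the value of $f$ together with the index $K$ of its term in this sum, and reveal both the value and the square $S_K(\lambda)$. The $k$th term depends on $\lambda$ only through $S_k(\lambda)$. The posterior of $\lambda$ is therefore uniform on the revealed square. Moreover, $P[K>k]\le C_M2^{-k/4}$, so $EK\le C_M$. These constructions are measurable in the weights of $f$.

Now suppose that, before some step, the posterior is uniform on $(\theta_0,\beta_0)+\ell\,[0,1)^2$. After the algorithm chooses $w$, reveal the sign $y$, which is independent of $\lambda$. Then apply the construction to

$$f(x_1,x_2)=h\big(w,\,(x_1,\ \theta_0x_1+\beta_0+\ell x_2+y\alpha)\big).$$

This is again a network with $M$ units, and the revealed data determine the error.

After $n$ steps, the posterior is uniform on a square of side $2^{-K_n}$, where $EK_n\le C_Mn$. If $n\le\log_2(1/\alpha)/(20C_M)$, the side is at least $\sqrt\alpha$ with probability at least $9/10$. Apply (3.1.2) conditionally on $\theta$. The expected risk is at least $\frac9{10}(\frac12-\sqrt\alpha)$, which exceeds $2/5$ for small $\rho$. Lemma 2 completes the proof. $\square$

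The proof uses only that $h(w,x)$ is jointly definable. It therefore covers any fixed architecture with definable activations, of any depth, with a constant depending on the architecture.

Some restriction on $\sigma$ is necessary. Take a sigmoid that, on each interval $[2k,2k+2]$, $k\ge1$, is a finite staircase with flat steps of width at most $2^{-k}$ and rising parts of total length at most $2^{-k}$. For $d=2$, use the two units $\sigma(x_i+2k+\zeta_i)$, with $\zeta_i$ uniform on $[0,1]$. Both arguments fall on flat steps with probability at least $1-2^{1-k}$. Small generic output weights then let the error identify both steps and the label.

For large $k$, this recovers the whole sample to within $\rho/4$ with high probability. A half-plane separating the recovered points with margin $\rho/2$ is consistent with the true sample. By [3], the resulting sample size does not depend on $\rho$.

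### D. Batching Algorithm

**Theorem 3** *Under Condition B:*

- *(i) $n_1(d,\epsilon,\rho)\le(d/\epsilon)^C\ln^3(1/\rho)$;*
- *(ii) $n_M(d,\epsilon,\rho)\le(d/\epsilon)^C\ln(1/\rho)$ for every $M\ge2$.*

*In both cases the output is a half-space.*

Put $D=d+1$, $y=2\cdot1_c(x)-1$ and $z=y\,(x,1)/\sqrt D$. Then $D^{-1/2}\le\|z\|\le1$. There is a unit vector $v_*$ with

$$v_*^Tz\ge\rho':=\rho/D\quad\text{almost surely}.$$

If the bounding hyperplane meets $X$, normalize its coefficient vector to obtain $v_*$. Otherwise the label is constant, and the last coordinate vector or its negative will do.

For an invertible matrix $B$, define

$$u_B=\frac{Bz}{\|Bz\|},\qquad m(B)=E\,u_B,\qquad\Sigma(B)=E\,u_Bu_B^T .$$

This is the normalization used by Forster [9]. The two parts of the theorem differ only in the cost of estimating these moments.

**Lemma 4** *Assume Condition B, and let the singular values of $B$ lie in $[e^{-R},e^R]$, where $R\ge1$. For $\chi,p\in(0,1)$, both $m(B)$ and $\Sigma(B)$ can be estimated to within $\chi$ in Euclidean (Frobenius) norm, with probability at least $1-p$. This takes at most $CD^3R^2/(\chi^2p)$ examples with one unit, and at most $CD^2/(\chi^2p)$ with two.*

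**Proof:** If $0\le h<1/2$, the error determines both the label and $h$. With one unit, take output weight $1/4$, and scale and shift the argument into an interval where $\sigma$ is strictly monotone. This reveals any one prescribed linear function of $z$.

For each example draw a fresh $G\sim N(0,I)$, and observe $V=G^TBz$. Given $z$, write $G=\zeta u_B+G_\perp$, where $\zeta$ is standard normal and independent of $G_\perp$. Then

$$\operatorname{sgn}V=\operatorname{sgn}\zeta,\qquad\ln|V|=\ln\|Bz\|+\ln|\zeta| .$$

Gaussian integration by parts gives $E[(\zeta^2-1)\ln|\zeta|]=1$. Since $E[GG^T-I]=0$, it follows that

$$E[G\operatorname{sgn}V]=\sqrt{2/\pi}\;m(B),\qquad E\big[(GG^T-I)\ln|V|\big]=\Sigma(B).$$

We have $\big|\ln\|Bz\|\big|\le R+\ln D$, so both estimators have second moment at most $CD^3R^2$. Average over a batch and apply Chebyshev's inequality.

With two units, draw independent $G,G'\sim N(0,I)$ and use

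$$h=\tfrac18\sigma\big(KG^TB(x,1)\big)+\tfrac14\sigma\big(KG'^TB(x,1)\big).$$

Rounding $8h$ to the nearest integer reveals the signs of both arguments. The probability of a wrong reading tends to zero as $K\to\infty$, uniformly in $x$, because $\|B(x,1)\|\ge e^{-R}$. Choose $K$ so that the whole batch is read correctly with probability at least $1-p/2$. With $V'=G'^TBz$,

$$E\big[GG'^T\operatorname{sgn}V\operatorname{sgn}V'\big]=(2/\pi)\,\Sigma(B).$$

This estimator has second moment $D^2$. Estimate $m(B)$ as before, and apply Chebyshev's inequality again. $\square$

**Proof of Theorem 3:** The algorithm maintains an invertible matrix $A$, initially $I$. Set

$$\tau=\frac{\epsilon^3}{15000D},\qquad T=\lceil8D\ln(2/\rho')\rceil .$$

Each of $T$ rounds produces a candidate half-space and rescales $A$. The rescaling step and its determinant analysis follow Dadush, Végh and Zambelli [4] and Hoberg and Rothvoss [11]. Our task is to carry them out from the moments in Lemma 4.

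*Observable quantities.* Write $u=u_A$, and let $\varphi(s)=\pi/2-\arctan s$. We use the elementary bounds

$$\varphi(s)\ge\frac1{1+s^2},\qquad s\varphi(s)\le1-\max(-s,0).\tag{3.4.1}$$

For $v\in\mathbb R^D$, define

$$\Psi(v)=E\big[u\,\varphi(v^Tu)\big],\qquad H(v)=E\Big[\frac{uu^T}{1+(v^Tu)^2}\Big].$$

The Jacobian of $\Psi$ is $-H$, and $0\preceq H\preceq I$. Let $W=(I+vv^T)^{1/2}$. Since $\|Wu\|^2=1+(v^Tu)^2$ and $\arctan s=\int_0^1s/(1+t^2s^2)\,dt$, we obtain

$$H(v)=W^{-1}\Sigma(WA)W^{-1},\qquad\Psi(v)=\frac\pi2\,m(A)-\int_0^1H(tv)\,v\,dt .\tag{3.4.2}$$

For $\|v\|\le1/\tau$, the integrand is $\tau^{-2}$-Lipschitz in $t$. A Riemann sum therefore reduces each estimate below to $\tau^{-C}$ applications of Lemma 4, each with accuracy $\tau^C$.

*One round.* Start from $v=0$, and repeat the update

$$v\leftarrow\operatorname{proj}\Big(v+\tfrac12\big(\widehat\Psi(v)-\tau^2v\big)\Big)\tag{3.4.3}$$

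$\lceil2\tau^{-2}\ln(4/\tau^2)\rceil$ times. Here the projection is onto the ball of radius $1/\tau$, and $\widehat\Psi$ is a fresh estimate of $\Psi$ with accuracy $\tau^3/4$.

The final $v$ gives the candidate $\{x:v^TA(x,1)>0\}$, whose risk is at most $P[v^Tu\le0]$. Call the candidate *good* if $P[v^Tu\le0]\le\epsilon/2$.

Next estimate $H(v)$ with accuracy $\tau$. Project the estimate onto the symmetric positive semidefinite matrices, which does not increase its error, and call the result $\widehat H$. Put $\Pi=\widehat H/\operatorname{tr}\widehat H$, or $\Pi=I/D$ if $\widehat H=0$, and update

$$A\leftarrow(I+\Pi)^{-1/2}A .$$

A round *fails* if one of its estimates misses the stated accuracy. Choose the batch sizes so that, given the past, this has probability at most $1/(64D)$.

*A round that does not fail.* The map $v\mapsto v+\frac12(\Psi(v)-\tau^2v)$ is a contraction with factor $1-\tau^2/2$. Its fixed point satisfies $\Psi(\bar v)=\tau^2\bar v$. By (3.4.1),

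$$\tau^2\|\bar v\|^2=\bar v^T\Psi(\bar v)\le1 .$$

Thus $\|\bar v\|\le1/\tau$ and $\|\Psi(\bar v)\|\le\tau$. In (3.4.3), the initial distance to $\bar v$ contracts to at most $\tau/4$, and the estimation errors add at most $\tau/4$. Since $\Psi$ is $1$-Lipschitz, the final $v$ satisfies $\|\Psi(v)\|\le2\tau$.

Call a vector $a$ *feasible* if $a^Tu\ge0$ almost surely. For such $a$, (3.4.1) gives

$$a^TH(v)a\le\|a\|\,E\big[(a^Tu)\,\varphi(v^Tu)\big]\le2\tau\|a\|^2 .\tag{3.4.4}$$

Also $v^T\Psi(v)\ge-2$, so (3.4.1) gives $E\max(-v^Tu,0)\le3$. If the candidate is not good, Markov's inequality yields

$$P[-12/\epsilon\le v^Tu\le0]\ge\epsilon/4 .$$

Then $\operatorname{tr}H(v)\ge\epsilon^3/600$, and so $\operatorname{tr}\widehat H\ge\epsilon^3/1200$. Together with (3.4.4), this shows that

$$a^T\Pi a\le\frac{\|a\|^2}{4D}\quad\text{for every feasible }a.\tag{3.4.5}$$

*Many candidates are good.* Let $F$ count the rounds that fail or have a good candidate. If $\|v_0-v_*\|\le\rho'$, then $A^{-T}v_0$ is feasible in every round, and initially has norm at most $2$. An update changes the squared norm of $a=A^{-T}v_0$ to $\|a\|^2+a^T\Pi a$. The factor of increase is always at most $2$. By (3.4.5), it is at most $1+1/(4D)$ outside the $F$ counted rounds.

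Applying this to opposite points of the ball around $v_*$, we find that the final matrix has operator norm bounded by

$$\|A^{-T}\|^2\le4\rho'^{-2}\,2^F\,e^{T/(4D)} .$$

On the other hand, $\det(I+\Pi)\ge1+\operatorname{tr}\Pi=2$ in every round, so $\|A^{-T}\|^2\ge2^{T/D}$. If $F\le T/(4D)$, these two bounds imply

$$\Big(\tfrac34\ln2-\tfrac14\Big)\frac TD\le2\ln(2/\rho'),$$

which contradicts the choice of $T$. Hence $F>T/(4D)$. By Markov's inequality, at most $T/(8D)$ rounds fail, with probability at least $7/8$. In that case at least $T/(8D)$ candidates are good.

*Selection and sample size.* Draw $24D$ candidates independently and uniformly. In the case just described, they include a good one except with probability $e^{-3}<1/16$. Using one unit, estimate $P[v^TAz\le0]$ for each to within $\epsilon/4$, with total failure probability at most $1/16$. This takes $O(D\epsilon^{-2}\ln D)$ examples. Output the candidate with the smallest estimate. Its risk is at most $\epsilon$ with probability at least $3/4$.

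The singular values of $A$ lie in $[2^{-T/2},1]$, and those of $W$ lie in $[1,2/\tau]$. Lemma 4 therefore applies with $R=T+\ln(2/\tau)$. A round costs $(d/\epsilon)^CR^2$ examples with one unit, and $(d/\epsilon)^C$ with two. Since $T=O(D\ln(D/\rho))$, both bounds follow. $\square$

The algorithm tolerates a fixed fraction of failed rounds. This avoids the extra factor of $\log\log(1/\rho)$ that a union bound over rounds would introduce.

**Corollary 1** *For the logistic activation, fixed $d\ge2$ and fixed $\epsilon\le1/8$, as $\rho\to0$,*

$$n_1=\Theta\big(\log^3(1/\rho)\big),\qquad n_M=\Theta\big(\log(1/\rho)\big)\quad\text{for each fixed }M\ge2 .$$

*In particular, no scalar-error algorithm with a fixed number of logistic units learns all half-planes, under all distributions, with a sample size depending only on precision and confidence.*

**Proof:** Combine Theorems 1–3, and let $\rho\to0$ for the last assertion. $\square$

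## IV. CONCLUSIONS

The sample bounds of [14] cannot be extended to arbitrary distributions by changing the update rule, the step sizes or the batches, as long as only the scalar errors of a fixed definable network are observed. For half-spaces and logistic units, we found the exact order of the unavoidable dependence on the margin. It is cubic in $\log(1/\rho)$ for one unit and linear for every larger fixed number.

Our bounds do not match in $d$ and $\epsilon$, and we have not optimized the polynomial factors. The algorithm also assumes exact errors and unrestricted weights. The joint dependence on $d$, $\epsilon$ and $M$, and the effect of noise in the observed errors, remain open.
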